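# The Exact Learning Curve of Adversarial Training from a Spin Glass Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean field analysis of adversarial training by Kumano, Kera and Yamasaki replaces the worst-case loss by a function of the weight variance. We solve their model at infinite width without this replacement. We consider deep ReLU networks, with or without shortcuts, trained against an exact $\ell_2$ adversary in high input dimension $d$. The adversarial loss descends a staircase. Between times $d^{k-1/2}$ and $d^{k+1/2}$ it is $\sqrt d$ times the ground state energy of an explicit spin glass, whatever the data. From the third step on, each descent follows a deterministic gradient flow of the Parisi functional. We also determine the loss at super-polynomial times. Reaching a constant loss takes time $\exp((c+o(1))d^{2/3}(\log d)^{5/3})$, whereas the time for standard training is bounded independently of $d$. The constant $c$ is explicit. It diverges with depth for He-initialized vanilla networks and stays bounded for properly initialized residual networks.

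## 1 Introduction

Adversarial training [2, 3] minimizes a loss that is itself a maximum over perturbations of the input. A theory of it should say how this loss evolves, how long training takes, and how the architecture matters. These questions are hard because the maximizer depends on all the parameters and changes whenever they do.

Kumano, Kera and Yamasaki [1] posed these questions for wide, randomly initialized deep networks. They estimated the adversarial loss from the law of the input Jacobian and studied gradient flow on the estimate. They concluded that deep vanilla networks are hard to train adversarially and that shortcuts help. The dynamics of the actual objective remained open.

We determine these dynamics at infinite width, to leading order in $d$. On a perturbation ball, a random network is a family of spherical spin glasses, and the adversarial loss is their largest ground state energy. Our main tool (Theorem 4.1) says that this energy cannot be lowered by a function of small norm, even one chosen with full knowledge of the network. We obtain the following results.

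**Plateaus of the adversarial loss.** Training removes the initial function one polynomial degree at a time. Between removals the loss is constant and is given by a Parisi formula (Theorem 5.1).

**Time evolution between plateaus.** The removal of each degree $p\ge3$ converges to a deterministic gradient flow that does not involve $d$ (Theorem 5.2).

**Training time.** When $\log t\sim k\log(d/k)$ with $k\to\infty$, the loss is asymptotic to $A\sqrt{d\log k}\,k^{-3/4}$ for an explicit $A$ (Theorem 5.3). This gives the training time with the sharp constant in its exponent. With the squared loss, the robust training accuracy jumps from zero to one on that time scale (Corollary 5.4).

**Role of depth and shortcuts.** The constant $A$ is unbounded in the depth for vanilla networks and bounded for residual networks (Corollary 5.5). Thus a separation of the kind predicted in [1] holds for the true objective.

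## 2 Related work

**Mean field theory and kernels.** Signal propagation in wide random networks was studied in [4, 5], and their training is governed by the neural tangent kernel [6, 7]. For the squared error, high-dimensional kernel methods learn one degree at a time [8, 9]. That staircase comes from orthogonality in $L^2$, which is not available for a maximum. The initial function is known to harm the generalization of kernel-regime regression [17] and an average-case measure of robustness [16].

**Adversarial training.** Gao et al. [10] proved convergence with a time bound exponential in $d$. Zhang et al. [11] obtained a polynomial bound for two-layer ReLU networks whose initial output vanishes as the width grows. Our results show that no polynomial bound holds for the objective and the standard initialization of [1] at infinite width. Kernel dynamics for a gradient flow attack were derived in [12], and the robustness of ordinary kernel training is studied in [18]. Exact high-dimensional dynamics are known for single-index models, where the inner maximization is one-dimensional [13]. Adversarial examples exist in random networks [14] and survive a bounded amount of lazy training in two-layer networks [15]. We know of no earlier exact learning curve for a deep network trained against an exact adversary.

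**Spin glasses.** We use the zero-temperature Parisi formula [19, 20, 21]. The first two steps of our chaos lemma follow Chatterjee [22] and Latała's argument [23, Sec. 1.4]. The case $p=2$ of Theorem 4.1 is close to the lower deviation bound of Huang and Sellke [21], which also rests on having exponentially many near-maximizers.

## 3 Preliminaries

### 3.1 Setting

We use the networks of [1] with $\phi=\mathrm{ReLU}$ and one output, and we divide inputs by $\sqrt d$. For width $N$ and depth $L$,
$$x^{(0)}=P^{\rm in}x,\qquad h^{(l)}=W^{(l)}x^{(l-1)}+b^{(l)},\qquad f(x)=P^{\rm out}x^{(L)} .$$
A *vanilla* network has $x^{(l)}=\phi(h^{(l)})$. A *residual* network has $x^{(l)}=x^{(l-1)}+P^{(l)}\phi(h^{(l)})$. All initial entries are independent centered Gaussians. Their variances are $1$ for $P^{\rm in}$, $1/N$ for $P^{(l)}$ and $P^{\rm out}$, $\sigma_w^2/N$ for $W^{(l)}$, and $\sigma_b^2$ for $b^{(l)}$, where $\sigma_w,\sigma_b>0$. Only $W^{(l)}$ and $b^{(l)}$ are trained. Put $\iota=0$ for vanilla networks, $\iota=1$ for residual networks, and $\omega=\iota+\sigma_w^2/2$.

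The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i=\pm1$. Let $B_i$ be the closed Euclidean ball of radius $\epsilon\in(0,1)$ around $x_i$, and let $B=\bigcup_iB_i$. We assume only that $|x_i-x_j|\ge\delta_0>2\epsilon$ for $i\ne j$. As in [1], the objective is $\mathcal L=\mathcal L_{\rm std}+\mathcal L_{\rm adv}$, where
$$\mathcal L_{\rm std}(f)=\frac1n\sum_i\ell(f(x_i),y_i),\qquad \mathcal L_{\rm adv}(f)=\frac1n\sum_i\max_{x\in B_i}|f(x)-f(x_i)|,$$
and $\ell$ is the squared or the logistic loss.

The numbers $L,\sigma_w,\sigma_b,\epsilon,\delta_0$ are fixed as $d\to\infty$. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. We write $a\ll b$ for $a/b\to0$ and $\operatorname{osc}f=\max f-\min f$.

### 3.2 Background

**Training at infinite width.** Let $\kappa(\rho)=(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho)/\pi$. Starting from $\Sigma_0(x,x')=\langle x,x'\rangle$, define
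$$S_l(x)=\sigma_w^2\Sigma_{l-1}(x,x)+\sigma_b^2,\qquad \rho_l=\frac{\sigma_w^2\Sigma_{l-1}(x,x')+\sigma_b^2}{\sqrt{S_l(x)S_l(x')}},$$
$$\Sigma_l=\iota\Sigma_{l-1}+\tfrac12\sqrt{S_l(x)S_l(x')}\,\kappa(\rho_l),\qquad \dot\Sigma_l=\tfrac12\kappa'(\rho_l)=\frac14+\frac{\arcsin\rho_l}{2\pi}.$$
The initial function $f_0$ is the centered Gaussian field with covariance $\Sigma=\Sigma_L$. The tangent kernel is
$$\Theta=\sum_{l=1}^L\Sigma_{l-1}\dot\Sigma_l\prod_{m>l}(\iota+\sigma_w^2\dot\Sigma_m).$$

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\Theta$, with norm $\|\cdot\|$. The functional $J(g)=\mathcal L(f_0+g)$ is convex and continuous on $\mathcal H$. Adversarial training is its gradient flow:
$$f_t=f_0+g_t,\qquad \dot g_t\in-\partial J(g_t),\qquad g_0=0. \tag{1}$$
This flow exists and is unique, and $J(g_t)$ is continuous and nonincreasing [24]. The energy identity and the subgradient inequality give
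$$\|g_t\|^2\le tJ(0),\qquad J(g_t)\le J(g)+\frac{\|g\|^2}{2t}\quad\text{for all }g\in\mathcal H. \tag{2}$$
The flow is the limit of actual training, as we verify in Appendix D.

**Proposition 3.1 (Infinite-width limit).** *Fix $d$, the data and $T$. Train the width-$N$ network by gradient descent on $\mathcal L$, with exact inner maximization and step size $\eta_N/N$, where $\eta_N\to0$. As $N\to\infty$, the network after $\lfloor t/\eta_N\rfloor$ steps converges in law to $f_t$, uniformly on $[0,T]\times B$.*

**Parisi formula.** For $\xi(q)=\sum_{j\ge1}a_jq^j$ with $a_j\ge0$ and $\xi'(1)<\infty$, define
$$\mathcal P(\xi)=\inf_\varphi\frac12\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''(q)\varphi(q)+\frac1{\varphi(q)}\Big)dq\Big\}. \tag{3}$$
The infimum is over positive, continuous, nonincreasing, concave functions on $[0,1]$. We use the following theorem [19, 20], in the form stated in [21, Thm. 2.1]. If $\xi$ is a polynomial and $H$ is the centered Gaussian field on $\mathbb S^{D-1}$ with covariance $\xi(\langle u,u'\rangle)$, then $\max H/\sqrt D\to\mathcal P(\xi)$.

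## 4 Theoretical framework

### 4.1 Limitations of existing approaches

**Laws at a fixed input.** The framework of [1] gives the law of the Jacobian at a fixed input. This does not determine a maximum over a ball. The Parisi formula does, but only for a Gaussian field, and hence only at $t=0$.

**Dependence on the initialization.** The learned function $g_t$ is built from the successive maximizers of the loss, so it depends on the peaks of $f_0$. It might flatten those peaks while leaving most of $f_0$ in place. Estimates in $L^2$ cannot exclude this, because the peaks occupy an exponentially small part of the ball.

### 4.2 Proposed framework

Fix a subspace $U$ of bounded dimension and put $D=d-\dim U$. Write $x=v+ru$, with $v\in U$, $r\ge0$, and $u$ in the unit sphere $\mathbb S^{D-1}$ of $U^\perp$. We call the set with a given $z=(v,r)$ a *shell*. With $q=\langle u,u'\rangle$, the kernels expand as
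$$\Sigma(x,x')=\sum_{j\ge0}a_j(z,z')q^j,\qquad \Theta(x,x')=\sum_{j\ge0}\theta_j(z,z')q^j, \tag{4}$$
where $a_j$ and $\theta_j$ are positive semidefinite kernels (Lemma A.1). Set
$$\xi^z_{>k}(q)=\sum_{j>k}a_j(z,z)q^j .$$
This depends only on $(|v|,r)$. If $x_i\in U$, then $B_i$ is the union of the shells in $Z_i=\{|v-x_i|^2+r^2\le\epsilon^2\}$. On $Z_i$, the pair $(|v|,r)$ ranges over the half-disc
$$Z_*=\{(v,r)\in\mathbb R^2:(v-1)^2+r^2\le\epsilon^2,\ r\ge0\}.$$

Let $D_j$ be the dimension of the spherical harmonics of degree $j$. Let $Y_j:\mathbb S^{D-1}\to\mathbb R^{D_j}$ be an orthonormal basis of them, divided by $\sqrt{D_j}$. Then $\langle Y_j(u),Y_j(u')\rangle=Q_j(q)$, the Gegenbauer polynomial with $Q_j(1)=1$. We expand functions on the sphere as $g=\sum_j\langle\hat g_j,Y_j\rangle$.

A *field with profile* $\xi=\sum_{j\ge p}a_jq^j$ is a sequence of fields
$$H=\sum_{j\ge p}\sqrt{a_j^D}\,\langle\Gamma_j,Y_j\rangle ,$$
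where the $\Gamma_j$ are independent standard Gaussian vectors, $a_j^D\to a_j$, and $\lim_{k}\limsup_D\sum_{j>k}a_j^DQ_j'(1)=0$.

**Theorem 4.1 (Rigidity of the ground state).** *Let $p\ge1$ and let $H$ be as above. Let $\lambda$ be a fixed power series with nonnegative coefficients and $\lambda(1)<\infty$, and let $\|\cdot\|_\lambda$ be the RKHS norm of $\lambda(\langle u,u'\rangle)$. Fix $\gamma>0$.*

*(a) Let $M_D\to0$. W.h.p., every $g$ with $\|g\|_\lambda^2\le M_DD^p$ satisfies*
$$\tfrac12\operatorname{osc}(H+g)\ge(\mathcal P(\xi)-\gamma)\sqrt D .$$

*(b) Let $p\ge3$ and fix $M$. W.h.p., every $g$ with $\|g\|_\lambda^2\le MD^p$ satisfies*
$$\tfrac12\operatorname{osc}(H+g)\ge\Big(\mathcal P(\xi)-\gamma-p\,\frac{|\langle\hat g_p,\Gamma_p\rangle|}{D_p}\Big)\sqrt D .$$

Both statements are uniform in $g$, so they apply to $g_t$ however it depends on $f_0$. Cancelling the lowest degree of $H$ costs squared norm of order at least $D^p$. Part (a) says that **a smaller budget achieves nothing**. Part (b) says that at this budget, progress requires correlation with the whole lowest-degree component.

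The proof, in Appendix B, constructs a signed measure on near-extremal points of $H$ that almost annihilates every admissible $g$, except through its component along $\Gamma_p$.

## 5 Analysis of adversarial training

The proofs for this section are in Appendix C.

### 5.1 Plateaus of the adversarial loss

Define $E_k=\max_{z\in Z_*}\mathcal P(\xi^z_{>k})$ for $k\ge0$.

**Theorem 5.1 (Staircase of the adversarial loss).** *The sequence $E_k$ decreases strictly to zero. Fix $k\ge1$ and suppose that $n\,d^{k-1/2}\ll t\ll d^{k+1/2}$. Then*
$$\mathcal L_{\rm adv}(f_t)/\sqrt d\to E_k,\qquad \mathcal L_{\rm std}(f_t)/\sqrt d\to0 .$$
*The same holds for $k=0$ whenever $0\le t\ll d^{1/2}$.*

**The plateau heights depend on the architecture and on $\epsilon$, but not on the inputs or labels.** Taking $\varphi$ constant in (3) gives $E_0\le\epsilon\omega^{L/2}$, which is the estimate of [1] for one output, written in our units. In [1], training lowers this estimate by shrinking the weight variance. In the flow (1), the weight variance is unchanged, and the loss falls because successive degrees are cancelled.

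### 5.2 Time evolution between plateaus

Here $n$ and the Gram matrix of the data are fixed. Let $U$ be the span of the data and $Z=\bigcup_iZ_i$. Choose vectors $e_z\in\ell^2$ with $\langle e_z,e_{z'}\rangle=a_p(z,z')$. Let $\mathcal W$ be the RKHS of $\ell^2$-valued functions on $Z$ with kernel $\theta_p(z,z')\,\mathrm{Id}$, and define
$$J_p(w)=\frac1n\sum_i\max_{z\in Z_i}\mathcal P\big(|e_z+w(z)|^2q^p+\xi^z_{>p}\big).$$
This functional is convex and Lipschitz on $\mathcal W$. Let $w_\tau$ be its gradient flow from $w_0=0$.

**Theorem 5.2 (Limiting dynamics).** *Fix $p\ge3$ and $\tau>0$. If $t\sim\tau d^{p-1/2}/p!$, then*
$$\mathcal L_{\rm adv}(f_t)/\sqrt d\to J_p(w_\tau).$$
*The limit is continuous and nonincreasing in $\tau$. It equals $E_{p-1}$ at $\tau=0$ and tends to $E_p$ as $\tau\to\infty$.*

Adversarial training is therefore a gradient flow of a deterministic function of variances, as envisioned in [1]. The function is the Parisi functional, and the variances are those of the degree-$p$ component on each shell.

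### 5.3 Training time

For $z=(v,r)\in Z_*$, evaluate $S_l$ at $|x|^2=v^2+r^2$ and put
$$\Lambda(z)=\frac{\sigma_w^3\,\omega^{L-1}r^3}{3\sqrt2\,\pi^{3/2}}\sum_{l=1}^L\sqrt{\frac{\omega^{l-1}}{S_l}},\qquad A=\max_{z\in Z_*}\sqrt{\Lambda(z)},\qquad G_k=\frac{\sqrt{d\log k}}{k^{3/4}} .$$

**Theorem 5.3 (Loss at super-polynomial times).** *Let $n\le d^{O(1)}$. Suppose that $k=k(d)\to\infty$, that $\liminf G_k>0$, and that $\log t\sim k\log(d/k)$. Then*
$$\mathcal L_{\rm adv}(f_t)/G_k\to A,\qquad \mathcal L_{\rm std}(f_t)/G_k\to0 .$$

Let $T_\delta$ be the first time at which $\mathcal L_{\rm adv}(f_t)\le\delta$. The *robust training accuracy* is the fraction of indices $i$ such that $y_if_t>0$ throughout $B_i$.

**Corollary 5.4 (Training time).** *Let $n\le d^{O(1)}$. For every fixed $\delta>0$,*
$$\frac{\log T_\delta}{d^{2/3}(\log d)^{5/3}}\to c_\delta:=\frac13\Big(\frac{2A^2}{3\delta^2}\Big)^{2/3}.$$
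*Suppose also that $\ell$ is the squared loss and $\log t\sim c\,d^{2/3}(\log d)^{5/3}$. Then the robust training accuracy tends to $0$ if $0<c<c_1$, and to $1$ if $c>c_1$.*

The lower bound uses only the size of $\|g_t\|$ (Lemma C.3). It therefore applies to any attack and any optimizer that move a comparable distance in $\mathcal H$.

Standard training reaches any fixed loss in a time polynomial in $n$ and independent of $d$. So does adversarial training if $f_0$ is subtracted from the network. Both facts follow from Lemma C.2. **The super-polynomial cost is the cost of erasing the initialization.**

### 5.4 Role of depth and shortcuts

The trainability condition of [1] asks that $\omega^L$ stay between two constants. Consider the two standard ways to meet it.

**Corollary 5.5 (Vanilla and residual networks).** *Let $\epsilon\le1/2$. With absolute implied constants:*

*(a) A vanilla network with $\sigma_w^2=2$ has $c_\delta\asymp\epsilon^2\delta^{-4/3}\min(L,\sqrt L/\sigma_b)^{2/3}$.*

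*(b) A residual network with $\omega^L\le M$ has $c_\delta\lesssim\epsilon^2\delta^{-4/3}(M\log M)^{2/3}$ at every depth.*

In [1], vanilla networks fail because their gradients vanish, and width alleviates this. The separation here persists at infinite width. Its cause is that every ReLU layer adds to the high-degree tail of $f_0$.

## 6 Limitations

We take $N\to\infty$ before $d\to\infty$ and give no bound on the width required, so our results do not describe feature learning. We treat one output, $\ell_2$ perturbations, and the objective of [1]. A one-sided loss such as that of [2] can also be lowered by enlarging the margin, and is not covered. At times $t\asymp d^{1/2}$ and $t\asymp d^{3/2}$, with $n$ fixed, our proof only places the loss between the adjacent plateaus. All statements are asymptotic, and we report no experiments.

## 7 Conclusions

We determined the leading-order learning curve of worst-case adversarial training for infinitely wide deep ReLU networks, from initialization down to constant loss, apart from the shape of its first two descents. The plateaus and the later descents are governed by the Parisi functional. The total time is governed by the high-degree tail of the covariance, and depth and shortcuts act through that tail.

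## A Basic properties of the kernels and fields

Constants $C,c$ do not depend on $d$, and they depend on $n$ only where $n$ is fixed. We write $K\preceq K'$ if $K'-K$ is positive semidefinite. In that case the RKHS norm of $K'$ is at most that of $K$. The measure $du$ is the uniform probability on the sphere.

A centered Gaussian field $X$ is *regular* if $\mathbb E(X(x)-X(x'))^2\le C|x-x'|^2$. An independent summand of a regular field is regular. We use the Sudakov–Fernique and Dudley inequalities freely, and also Gaussian concentration: the supremum of a field with variance at most $\sigma^2$ is $\sigma$-subgaussian about its mean.

**Lemma A.1.**

*(i) The expansions (4) hold with continuous positive semidefinite coefficients, and converge uniformly on compact sets.*

*(ii) We can write $f_0=f^{\rm rad}+f^\circ$ with independent regular fields. Here $f^{\rm rad}$ is a function of $|x|$ whose law does not depend on $d$, and $\operatorname{Cov}f^\circ\preceq C\Theta$. Moreover, $a_j\preceq C\theta_j$ for $j\ge1$.*

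*(iii) Uniformly in $z\in Z_*$, as $k\to\infty$,*
$$\sum_{m>k}a_m(z,z)=(\Lambda(z)+o(1))k^{-3/2},\qquad \sum_{m>k}m\,a_m(z,z)\le Ck^{-1/2}.$$

*Proof.* (i) Consider the cone of kernels $\sum_mK_m(|x|,|x'|)\langle x,x'\rangle^m$, where the $K_m$ are positive semidefinite and independent of $d$. It is closed under products and convergent sums. The Taylor coefficients of $\kappa$ and $\kappa'$ are nonnegative and summable, so the cone contains $\Sigma_l$, $\dot\Sigma_l-\frac14$ and $\Theta$. Substituting $\langle x,x'\rangle=\langle v,v'\rangle+rr'q$ gives (4). The coefficients are continuous by Vitali's theorem, and the convergence is uniform by Dini's theorem and Cauchy–Schwarz.

(ii) The field $f_0$ is regular because $\phi$ is Lipschitz. Let $K_m$ be the coefficients of $\Sigma$, and give $f^{\rm rad}$ the covariance $K_0$. Differentiating the recursion with respect to $\langle x,x'\rangle$ at fixed norms gives
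$$\Sigma-K_0\preceq\sum_mmK_m\langle x,x'\rangle^m=\langle x,x'\rangle\prod_{l=1}^L(\iota+\sigma_w^2\dot\Sigma_l)\preceq(4+\sigma_w^2)\Theta .$$
The last step uses $1\preceq4\dot\Sigma_1$ and the term $l=1$ of $\Theta$. Each difference lies in the cone, so $a_j\preceq C\theta_j$ for $j\ge1$.

(iii) Place $x,x'$ on the shell $z$, and let primes on $\Sigma_l$ denote derivatives in $q$. As $q\uparrow1$, uniformly in $z$ with $r>0$,
$$\Sigma_{l-1}'\sim r^2\omega^{l-1},\qquad 1-\rho_l\sim\sigma_w^2r^2\omega^{l-1}(1-q)/S_l .$$
We also have
$$\Sigma_l''=(\iota+\sigma_w^2\dot\Sigma_l)\Sigma_{l-1}''+\frac{\sigma_w^4(\Sigma'_{l-1})^2}{2\pi S_l\sqrt{1-\rho_l^2}} .$$
By induction on $l$, $\sqrt{1-q}\,\Sigma''\to\frac32\sqrt\pi\,\Lambda(z)$ uniformly.

Let $z_k\to z$. The measures $k^{-1/2}\sum_mm(m-1)a_m(z_k,z_k)\delta_{m/k}$ then have Laplace transforms tending to that of $\frac32\Lambda(z)y^{-1/2}dy$. The continuity theorem gives
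$$\sum_{m\le k}m(m-1)a_m(z,z)=(3\Lambda(z)+o(1))\sqrt k$$
uniformly in $z$. Summation by parts yields both claims. ∎

We next collect standard facts on harmonics [26]. The dimensions $D_j$ increase in $j$. They satisfy $D_j\sim D^j/j!$ for fixed $j$, and $\log D_k=k\log(D/k)+O(k)$ for $k\le D$. On $[-1,1]$ we have $|Q_j'|\le Q_j'(1)\le j^2$.

Laplace's formula states that $Q_j(q)=\mathbb E(q+i\sqrt{1-q^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{D-2}$. Since $\|\zeta\|_{L^k}^2\le k/(D-1)$, Minkowski's inequality gives
$$|Q_j(q)|\le\Big(q^2+(1-q^2)\frac k{D-1}\Big)^{k/2}\qquad(j\ge k\ge2). \tag{A1}$$

The recurrence $qQ_j=\frac{j+D-2}{2j+D-2}Q_{j+1}+\frac j{2j+D-2}Q_{j-1}$ shows that $q^m=\sum_{j\le m}\pi_{mj}Q_j$, where $(\pi_{mj})_j$ is a probability vector and
$$\sum_j(m-j)\pi_{mj}\le m^2/(D-2). \tag{A2}$$
For a sequence $(a_m)$, write $a_j^D=\sum_m\pi_{mj}a_m$. Then $a_j^D\to a_j$ and $\theta_j^D\to\theta_j$, uniformly on compact sets. Also $\|g\|_\lambda^2=\sum_j|\hat g_j|^2/\lambda_j^D$.

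Let $F_j(z,\cdot)$ be the harmonic component of degree $j$ of $f^\circ$ on the shell $z$. The $F_j$ are independent regular fields. For $j\ge1$ their covariances are $a_j^D(z,z')Q_j(q)$. We write $F_{>k}$ and $F_{\le k}$ for the corresponding sums. Since $\sum_j\pi_{mj}Q_j'(1)=m$,
$$\sum_{j>k}a_j^D(z,z)Q_j'(1)\le\sum_{m>k}ma_m(z,z)\le Ck^{-1/2}. \tag{A3}$$
In particular, for fixed $k$ the field $F_{>k}(z,\cdot)$ has profile $\xi^z_{>k}$.

Finally, let $1\ll k\ll D$. By (A2) and Markov's inequality, $\sum_{j>k}\pi_{mj}\to1$ uniformly for $(1+\gamma)k<m\le k/\gamma$. This sum vanishes for $m\le k$. Hence, uniformly on $Z_*$,
$$\operatorname{Var}F_{>k}(z,u)=(\Lambda(z)+o(1))k^{-3/2}. \tag{A4}$$

**Lemma A.2.**

*(i) $\mathcal P$ is strictly increasing in each coefficient, and $|\mathcal P(\xi)-\mathcal P(\tilde\xi)|^2\le\sum_jj|a_j-\tilde a_j|$.*

*(ii) If $H$ has profile $\xi$, then $\max(\pm H)/\sqrt D\to\mathcal P(\xi)$ in $L^1$.*

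*(iii) If $X$ is regular and $0<\eta<1/2$, then, over a bounded set of shells,*
$$\mathbb E\sup_{|z-z'|\le\eta,\ u}|X(z,u)-X(z',u)|\le C\eta\sqrt{d\log(1/\eta)} .$$

*Proof.* (i) Using $\min(\varphi_1,\varphi_2)$ in (3) shows that $\mathcal P$ is subadditive. A constant $\varphi$ gives $\mathcal P(\xi)\le\sqrt{\xi'(1)}$. Together with monotonicity, these imply the continuity bound. For a nearly optimal $\varphi$, the integral $\int1/\varphi$ is bounded. Thus $\varphi(0)$ and, by Cauchy–Schwarz, each $\int q^{j-2}\varphi$ are bounded below. This gives strictness.

(ii) A field with harmonic variances $b_j$ has squared increments at most $|u-u'|^2\sum_jb_jQ_j'(1)$. By Sudakov–Fernique, its expected maximum is at most
$$\Big(D\sum_jb_jQ_j'(1)\Big)^{1/2}. \tag{A5}$$
This bound and (i) reduce the claim to finitely many degrees. Now couple $H$ to the field with covariance $\xi(q)$ by using the same $\Gamma_j$. By (A2) and (A5), the expected uniform distance between them is $o(\sqrt D)$. The Parisi formula and concentration finish the proof.

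(iii) The difference field has diameter $C\eta$ and covering numbers $(C/y)^{Cd}$ at scale $y$. Apply Dudley's inequality. ∎

## B Derivation of Theorem 4.1

By (A5) and Lemma A.2(i), we may assume that $H$ has finitely many degrees. If $p=1$, then $\sup|g|\le\sqrt{\lambda(1)}\|g\|_\lambda=o(\sqrt D)$, and Lemma A.2(ii) proves (a). From now on $p\ge2$.

### B.1 Preliminary

Fix $\beta>0$ and let $\mathcal G_H(du)\propto e^{\beta\sqrt DH(u)}du$ be the Gibbs measure. Let $H'$ be a copy of $H$ whose Gaussian coefficients have correlation $s\in[0,1]$ with those of $H$. Sample $u\sim\mathcal G_H$ and $u'\sim\mathcal G_{H'}$, and put $R=\langle u,u'\rangle$. We write $\mathbb E_s$ and $\mathbb P_s$ for averages over all this randomness. Constants in this appendix may depend on $\beta$ and $s$.

Gaussian integration by parts gives $\frac d{ds}\mathbb E\,\Phi(\Gamma,\Gamma')=\mathbb E\sum_i\partial_{\Gamma_i}\partial_{\Gamma'_i}\Phi$, where $i$ runs over all scalar coefficients. Differentiating a Gibbs average introduces one further replica. Therefore $\partial_s^k\mathbb E_s\psi(R)$ is $(\beta^2D)^k$ times a fixed linear combination of terms
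$$\mathbb E_s\Big[\psi(R_0)\prod_{i=1}^k\xi_D(R_i)\Big],\qquad \xi_D=\sum_ja_j^DQ_j .$$
Each $R_i$ is the overlap of a replica from $\mathcal G_H$ with one from $\mathcal G_{H'}$, so it has the law of $R$.

By (A1), $D|\xi_D(R)|\le C(D|R|^p+D^{1-p/2})$. Suppose that $|\psi(R)|\le\bar\psi(|R|)$ with $\bar\psi$ nondecreasing. Bound all the $|R_i|$ by the largest one, and then bound the maximum by a sum. This gives
$$|\partial_s^k\mathbb E_s\psi(R)|\le C_k\,\mathbb E_s\big[\bar\psi(|R|)\,(D|R|^p+D^{1-p/2})^k\big]. \tag{B1}$$

**Lemma B.1 (Disorder chaos).** *Fix $s<1$.*

*(i) There is $\alpha>0$ such that $\mathbb E_sR^{2m}\le(Cm/D)^{\alpha m}$ for all $m\ge1$.*

*(ii) If $p\ge3$, there is $c>0$ such that $\sup_D\mathbb E_se^{cDR^2}<\infty$.*

*Proof.* Call $s$ *good* if the conclusion of (ii) holds at $s$.

*Step 1: small $s$ is good.* At $s=0$, the points $u,u'$ are independent and uniform, so $\mathbb E_0e^{DR^2/4}\le\sqrt2$. We may take $C_1\ge1$. For $s\le1/(8C_1)$, put $\psi_s=\exp((\frac14-C_1s)DR^2)$. Then (B1) gives $\frac d{ds}\mathbb E_s\psi_s\le C_1\mathbb E_s\psi_s$. Hence these $s$ are good.

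*Step 2: interpolation.* Expand $\int u^{\otimes2m}d\mathcal G_H$ in Hermite polynomials of $\Gamma$. This shows that $\mathbb E_sR^{2m}=\sum_kb_ks^k$, with $b_k\ge0$ and $\sum_kb_k\le1$. Let $s_*$ be good and $0<\alpha<1$. By Jensen's inequality,
$$\mathbb E_sR^{2m}\le(\mathbb E_{s_*}R^{2m})^\alpha\le(Cm/D)^{\alpha m}\qquad\text{for all }s\le s_*^\alpha .$$
This proves (i).

*Step 3: bootstrap.* Let $p\ge3$, let $s_*$ be good, and take $\alpha=3/4$. Markov's inequality with $m=\lfloor Dy^{8/3}/(eC)\rfloor$ gives
$$\mathbb P_s(|R|>y)\le e\cdot\exp(-cDy^{8/3})\qquad(s\le s_*^{3/4},\ 0<y\le1).$$
Since $3>8/3$, we can fix $y$ so small that $(C_1+1)y^3\le cy^{8/3}/2$ and $(C_1+1)y\le1/4$. Put $\bar R=\min(|R|,y)$ and
$$\psi_s=\exp\big(D\,[C_1(1-s)\bar R^3+y\bar R^2]\big).$$
By (B1),
$$\frac d{ds}\mathbb E_s\psi_s\le C_1\mathbb E_s\big[\psi_s(1+D|R|^3-D\bar R^3)\big]\le C_1\mathbb E_s\psi_s+C_1De^{(C_1+1)Dy^3}\,\mathbb P_s(|R|>y).$$
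The last term is bounded in $D$, and $\psi_0\le e^{DR^2/4}$. Grönwall's inequality bounds $\mathbb E_s\psi_s$ for $s\le s_*^{3/4}$. As $\psi_s\ge e^{y^3DR^2}$, all these $s$ are good. Finitely many iterations of $s_*\mapsto s_*^{3/4}$ cover any $s<1$. ∎

### B.2 Main derivation

**A measure on near-maximizers.** Let $\tilde H$ be an independent copy of $H$, and put
$$\nu_H=\mathbb E\big[\mathcal G_{\sqrt sH+\sqrt{1-s}\tilde H}\,\big|\,H\big].$$
Bernstein's inequality on great circles gives $\operatorname{Lip}(H)\le C\max|H|$, and the latter has mean $O(\sqrt D)$. Relative entropy is nonnegative, and a cap of radius $\eta$ has measure at least $(\eta/3)^D$. Therefore
$$\int H\,d\mathcal G_H\ge\frac1{\beta\sqrt D}\log\int e^{\beta\sqrt DH}du\ge\max H-\eta\operatorname{Lip}(H)-\frac{\sqrt D}\beta\log\frac3\eta .$$
Moreover, $\mathbb E\int H\,d\nu_H=\sqrt s\,\mathbb E\int H\,d\mathcal G_H$. Given $\gamma'>0$, we can thus fix $\beta$ and $s<1$ so that $\max H-\int H\,d\nu_H$ has mean at most $\gamma'^2\sqrt D$. This quantity is nonnegative. By Markov's inequality and Lemma A.2(ii), with probability at least $1-2\gamma'-o(1)$,
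$$\int\pm H\,d\nu_{\pm H}\ge(\mathcal P(\xi)-2\gamma')\sqrt D\quad\text{for both signs.} \tag{B2}$$
The events in the theorem do not involve $\gamma'$, so we may send $\gamma'\to0$ at the end.

**The case $p\ge3$.** Put $\mu=\frac12(\nu_H-\nu_{-H})$ and $m_j=\int Y_j\,d\mu$. Then $m_0=0$, and
$$\tfrac12\operatorname{osc}(H+g)\ge\int H\,d\mu+\sum_{j\ge1}\langle\hat g_j,m_j\rangle. \tag{B3}$$
Let $\mathsf M_{j,k}$ be the Hermite component of degree $k$ of $\int Y_j\,d\mathcal G_H$, viewed as a function of $\Gamma$. Then
$$m_j=\sum_{k\text{ odd}}s^{k/2}\mathsf M_{j,k},\qquad \mathbb E_sQ_j(R)=\sum_ks^k\,\mathbb E|\mathsf M_{j,k}|^2 .$$

The term $k=1$ is a linear $O(D)$-equivariant function of $\Gamma$. By Schur's lemma it equals $c_j\Gamma_j$ for a scalar $c_j$, and it vanishes unless $j$ is a degree of $H$. By (A5),
$$|c_j|D_j=\Big|\mathbb E\int\langle\Gamma_j,Y_j\rangle\,d\mu\Big|\le\mathbb E\max\langle\Gamma_j,Y_j\rangle\le j\sqrt D. \tag{B4}$$
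In particular, $\mathbb E|c_j\Gamma_j|^2=O(D^{-p})$ for $j>p$.

For $k\ge3$ we have $s^k\le k(k-1)(k-2)s^{k-3}$. Hence
$$\mathbb E|m_j-c_j\Gamma_j|^2\le\partial_s^3\,\mathbb E_sQ_j(R).$$
Apply (B1), with $\bar\psi=|R|$ for $j=1$ and $\bar\psi=R^2+2/(D-1)$ for $j\ge2$. Lemma B.1(ii) then gives
$$\mathbb E|m_1|^2\le CD^{5/2-3p/2}\le CD^{-2},\qquad \sup_{j\ge2}\mathbb E|m_j-c_j\Gamma_j|^2\le CD^{2-3p/2}=o(D^{1-p}).$$

We may assume that $\operatorname{osc}g\le C\sqrt D$, since otherwise the claim follows from $\operatorname{osc}H=O(\sqrt D)$. Then $|\hat g_1|\le\sqrt D\operatorname{osc}g\le CD$, so $\langle\hat g_1,m_1\rangle=O_P(1)$. By Cauchy–Schwarz,
$$\Big|\sum_{j\ge2}\langle\hat g_j,m_j\rangle-c_p\langle\hat g_p,\Gamma_p\rangle\Big|\le\|g\|_\lambda\Big(\sum_{j\ge2}\lambda_j^D\,|m_j-\mathbf 1_{j=p}\,c_p\Gamma_p|^2\Big)^{1/2}=o_P(\sqrt D).$$
Both estimates are uniform in $g$. With (B2)–(B4), they prove (b). Part (a) follows because $|\hat g_p|\le\sqrt{\lambda(1)}\|g\|_\lambda$.

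**The case $p=2$.** Let $m=\lceil cD\rceil$ with $c$ small, and let $\nu=\nu_{\pm H}$. We have $\mathbb E\|\int u^{\otimes2m}d\nu\|_F^2=\mathbb E_sR^{2m}$. By Lemma B.1(i), w.h.p. this Frobenius norm is at most $2^m(Cm/D)^{\alpha m/2}$.

Let $V$ be any subspace of dimension $m$, with orthogonal projection $\Pi_V$. A $\frac12$-net of its unit sphere has at most $5^m$ points, so
$$\int|\Pi_Vu|^{2m}d\nu\le20^m\Big\|\int u^{\otimes2m}d\nu\Big\|_F .$$
Thus $\int|\Pi_Vu|\,d\nu\le\sqrt{40}\,(Cm/D)^{\alpha/4}$ for all $V$ simultaneously. Every $u$ is within $2|\Pi_Vu|$ of the unit sphere of $V^\perp$. For small $c$, the Lipschitz bound and (B2) therefore give, for all $V$,
$$\tfrac12\operatorname{osc}_{V^\perp\cap\,\mathbb S^{D-1}}H\ge(\mathcal P(\xi)-3\gamma')\sqrt D .$$

Write $g=\sum_j\sqrt{\lambda_j}\langle T_j,u^{\otimes j}\rangle$ with $\sum_j\|T_j\|_F^2=\|g\|_\lambda^2$. View $T_j$ as a $D\times D^{j-1}$ matrix and put $\mathsf T=\sum_{j\ge1}T_jT_j^\top$. Then
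$$|g(u)-\sqrt{\lambda_0}T_0|^2\le\lambda(1)\,u^\top\mathsf Tu,\qquad \operatorname{tr}\mathsf T=o(D^2).$$
Let $V$ be the span of the top $m$ eigenvectors of $\mathsf T$. On $V^\perp$ we have $u^\top\mathsf Tu\le\operatorname{tr}\mathsf T/m=o(D)$. So $g$ oscillates by $o(\sqrt D)$ there, which proves (a). ∎

## C Derivation of the theorems in Section 5

### C.1 Preliminary

We first construct the functions that we insert into (2).

**Lemma C.1 (Cancelling low degrees).** *Let $k\ge0$ and $0<\eta<1/2$, and put $\varepsilon_\eta=C\eta\sqrt{d\log(1/\eta)}$.*

*(i) Let $n$ be fixed and let $U$ be the span of the data. There is a random $g\in\mathcal H$ such that $f^\circ+g$ vanishes at every $x_i$, and*
$$\mathbb E\|g\|^2\le C_\eta(k+1)D_k,\qquad \mathbb E\sup_B|F_{\le k}+g|\le\varepsilon_\eta .$$

*(ii) Let $n$ be arbitrary, and use $U=\mathbb Rx_i$ on $B_i$. Let $Z'\ni(1,0)$ be an $\eta$-net of $Z_*$ of size $O(\eta^{-2})$. There is a random $g\in\mathcal H$ such that $f^\circ+g$ vanishes at every $x_i$, and*
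$$\mathbb E\|g\|^2\le Cn\eta^{-2}(k+1)D_k,\qquad \mathbb E\sup_{B_i}|f^\circ+g|\le\mathbb E\max_{z\in Z',\,u}|F_{>k}|+\varepsilon_\eta .$$
*On $B$, the field $f^\circ+g$ is Gaussian with variance at most $\max\operatorname{Var}F_{>k}+C\eta^2$.*

*Proof.* Let $\mathcal X$ be a finite set of linear functionals of $f^\circ$, and put $g=-\mathbb E[f^\circ\mid\mathcal X]$. Orthonormalizing $\mathcal X$ writes $g$ as a sum of at most $|\mathcal X|$ orthonormal elements of the RKHS of $\operatorname{Cov}f^\circ$, with standard Gaussian coefficients. Lemma A.1(ii) gives $\mathbb E\|g\|^2\le C|\mathcal X|$.

For (i), take an $\eta$-net of shells that includes the points $x_i$. Let $\mathcal X$ consist of all harmonic coefficients of degree at most $k$ on these shells. Then $F_{\le k}+g$ is regular and vanishes on the net. Apply Lemma A.2(iii).

For (ii), form such a set $\mathcal X_i$ for each ball, and let $\mathcal X=\bigcup_i\mathcal X_i$. The field $f^\circ-\mathbb E[f^\circ\mid\mathcal X_i]$ is regular and equals $F_{>k}$ on the net, so it satisfies the stated bounds on $B_i$. It is the sum of $f^\circ+g$ and an independent centered field. By Jensen's inequality, the bounds pass to $f^\circ+g$. ∎

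The next lemma adapts the polynomial step functions of [11].

**Lemma C.2 (Bump functions).** *Let $\psi$ be continuous on $[1-\epsilon,1+\epsilon]$ and let $\gamma>0$. For each $i$ there is $\chi_i\in\mathcal H$ with $\|\chi_i\|\le(2n)^C$ such that $|\chi_i(x)-\psi(|x|)|\le\gamma$ on $B_i$ and $|\chi_i|\le\gamma/n$ on the other balls.*

*Proof.* Put $v=\langle x,x_i\rangle$ and $\zeta=(\sigma_wv,\sigma_b)/\sqrt{S_1(x)}\in\mathbb R^2$. The term $l=1$ of $\Theta$ and the series of $\arcsin$ give $\Theta\succeq cj^{-3/2}vv'\langle\zeta,\zeta'\rangle^j$ for odd $j$. So $v$ times a monomial in $\zeta$ of odd degree $j$ has norm at most $Cj^{3/4}$.

The vector $\zeta$ determines $|x|$ and $v$, and hence $|x-x_i|$. Let $K_{\rm in}$ and $K_{\rm out}$ be the images under $\zeta$ of $B_i$ and of $\{|x|\le2,\ |x-x_i|\ge\delta_0-\epsilon\}$. These are disjoint compact subsets of the open upper half-plane, and they do not depend on $d$ or $n$.

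Since $v\ge1-\epsilon$ on $B_i$, the Weierstrass theorem gives an odd polynomial $P_0$ with $|vP_0(\zeta)-\psi(|x|)|\le\gamma/2$ on $B_i$. It also gives an even polynomial $P_1$ with values in $[\frac34,1]$ on $K_{\rm in}$ and in $[0,\frac14]$ on $K_{\rm out}$. Set
$$\chi_i=vP_0(\zeta)\sum_{j\ge m/2}\binom mjP_1(\zeta)^j(1-P_1(\zeta))^{m-j}.$$
By Hoeffding's inequality, the sum is within $e^{-m/8}$ of $1$ on $K_{\rm in}$ and of $0$ on $K_{\rm out}$. Expanding into monomials gives $\|\chi_i\|\le C^m$. Take $m=\lceil C\log(2n)\rceil$. ∎

Choose $c_0$ with $\ell(c_0y,y)\le\gamma$ for $y=\pm1$, and take $\psi\equiv1$. For standard training, use $g=\sum_i(c_0y_i-f_0(x_i))\chi_i$ in (2). For adversarial training with $f_0$ subtracted, use $g=\sum_ic_0y_i\chi_i$. In both cases the loss is $O_P(\gamma)$ after a time polynomial in $n$, as claimed in Section 5.3.

### C.2 Proof of Theorem 5.1

If $r>0$, Lemma A.1(iii) shows that infinitely many $K_m(|x|,|x|)$ are positive. Since $v\ne0$ on $Z_*$, every $a_j(z,z)$ is then positive. Lemma A.2(i) shows that $E_k$ decreases strictly, and $E_k\le Ck^{-1/4}$ by (A3).

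*Upper bound.* For $k\ge1$, take $g$ from Lemma C.1(ii) with a small fixed $\eta$. Since $\sup_B|f^{\rm rad}|=O_P(1)$, Lemma A.2(ii) and concentration give $J(g)\le(E_k+\gamma)\sqrt d$ w.h.p. Also $\|g\|^2/t=O_P(nd^k/t)=o_P(\sqrt d)$. By (2), $J(g_t)\le(E_k+2\gamma)\sqrt d$ w.h.p. For $k=0$, use $J(g_t)\le J(0)$ and Lemma A.2(ii)–(iii).

*Lower bound.* By (2), $\|g_t\|^2=o_P(d^{k+1})$. Fix $i$, take $U=\mathbb Rx_i$, and let the shell $z$ attain $E_k$. Put $p=k+1$ and
$$\lambda(q)=\sum_m\theta_m(z,z)q^m+\sum_{m\le p}q^m. \tag{C1}$$
On this shell, $f_t-F_{>k}=g_t+f^{\rm rad}+F_{\le k}$ has squared $\lambda$-norm $o_P(d^{k+1})$. Theorem 4.1(a) gives $\frac12\operatorname{osc}_{B_i}f_t\ge(E_k-\gamma)\sqrt d$ w.h.p.

The failure probability tends to zero uniformly in $i$, so w.h.p. the bound holds for all but $o(n)$ indices. Finally, $\max_{B_i}|f_t-f_t(x_i)|\ge\frac12\operatorname{osc}_{B_i}f_t$. The resulting lower bound on $\mathcal L_{\rm adv}$ matches the upper bound on $\mathcal L_{\rm std}+\mathcal L_{\rm adv}$. ∎

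### C.3 Proof of Theorem 5.2

We prove matching bounds on the two functionals and then compare their flows, in the manner of variational convergence [25].

**The limit.** By Lemma A.2(ii), the map $b\mapsto\mathcal P(b^2q^p+\xi^z_{>p})$ is the limit of $\mathbb E\max(b\langle\Gamma_p,Y_p\rangle+F_{>p})/\sqrt D$. It is therefore even, convex and Lipschitz, so $J_p$ is convex and Lipschitz. Clearly $J_p(0)=E_{p-1}$ and $J_p\ge E_p$.

Since $a_p\preceq C\theta_p$, the truncations of $z\mapsto-e_z$ to finitely many coordinates lie in $\mathcal W$. They converge uniformly on $Z$, so $\inf J_p=E_p$. The analogue of (2) gives $J_p(w_\tau)\to E_p$.

**Rescaling.** Give $\mathcal H$ the inner product $(g,g')=\langle g,g'\rangle_{\mathcal H}/D_p$, and put $\bar J=J/\sqrt d$. In the time $\tau=t\sqrt d/D_p$, the flow (1) is the gradient flow of $\bar J$. We denote it by $g_\tau$. Fix $T$. By (2), there is $M$ such that w.h.p. both $g_\tau$ and $w_\tau$ have norm at most $M$ for $\tau\le T$.

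For $e\in\ell^2$, let $\Gamma(e)=\sum_me^m\Gamma^m$, where the $e^m$ are the coordinates of $e$ and the $\Gamma^m$ are independent standard Gaussian vectors in $\mathbb R^{D_p}$. Since $a_p^D\succeq\pi_{pp}a_p$, we can realize $F_p$ as $\sqrt{\pi_{pp}}\langle\Gamma(e_z),Y_p(u)\rangle$ plus an independent field of vanishing variance. By (A5) and Lemma A.2(iii),
$$\sup_B|F_p-\langle\Gamma(e_z),Y_p\rangle|=o_P(\sqrt d). \tag{C2}$$

Fix $\gamma>0$. Choose a finite set $Z_0\subset Z$ and a finite-dimensional space $\mathcal V\subset\ell^2$ containing $e_z$ for all $z\in Z_0$. Let $\mathcal W_0$ be the span of the functions $\theta_p(\cdot,z)e$ with $z\in Z_0$ and $e\in\mathcal V$. Let $\Pi$ be the orthogonal projection onto $\mathcal W_0$. The curve $(w_\tau)_{\tau\le T}$ is compact, and bounded subsets of $\mathcal W$ are equicontinuous. We can therefore arrange that:

- $\|w_\tau-\Pi w_\tau\|_{\mathcal W}\le\gamma$ for all $\tau\le T$;
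- restricting the maxima in $J_p$ to $Z_0$ changes $J_p$ by at most $\gamma$ on the ball of radius $M$.

The function $k_{z,e}(z',u)=\theta_p^D(z',z)\langle\Gamma(e),Y_p(u)\rangle$ lies in $\mathcal H$. It satisfies
$$(g,k_{z,e})=\langle\hat g_p(z),\Gamma(e)\rangle/D_p\qquad(g\in\mathcal H),$$
as one checks on kernel sections. In particular, $(k_{z,e},k_{z',e'})\to\theta_p(z,z')\langle e,e'\rangle$. Select a basis of $\mathcal W_0$ among its generators and apply Gram–Schmidt on both sides. W.h.p. this gives a linear isometry $V:\mathcal W_0\to\mathcal H$ such that $V(\theta_p(\cdot,z)e)-k_{z,e}\to0$ in norm. Moreover, $Vw$ vanishes at the $x_i$, and uniformly for $\|w\|_{\mathcal W}\le M$,
$$\sup_B|Vw-\langle\Gamma(w(z)),Y_p\rangle|=o_P(\sqrt d). \tag{C3}$$

Below, the constants multiplying $\gamma$ or $\sqrt\gamma$ do not depend on $\gamma$.

**Upper bound.** Take $g^\circ$ from Lemma C.1(i), with $k=p-1$ and a small fixed $\eta$. Then $(g^\circ,g^\circ)\to0$. By (C2) and (C3), w.h.p. the function $f_0+g^\circ+Vw$ is within $\gamma\sqrt d$ of
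$$\langle\Gamma(e_z+w(z)),Y_p\rangle+F_{>p}$$
on $B$. It is $O_P(1)$ at the $x_i$. Apply Lemma A.2(ii) on a fine finite net of pairs $(z,w)$. Extend the bound by Lemma A.2(iii) and by continuity of $(z,w)\mapsto w(z)\in\mathcal V$. We obtain, w.h.p.,
$$\bar J(g^\circ+Vw)\le J_p(w)+C\gamma\qquad\text{for all }w\in\mathcal W_0\text{ of norm at most }M. \tag{C4}$$

**Lower bound.** Let $(g,g)\le M^2$ and $w=V^*g$. For $z\in Z_0$ and unit $e\in\mathcal V$, uniformly in $g$ and $e$,
$$\langle\hat g_p(z),\Gamma(e)\rangle/D_p=\langle w(z),e\rangle+o_P(1).$$
Fix a finite $\gamma$-net of nonzero vectors in a large ball of $\mathcal V$. For each $z\in Z_0$ and each $e$ in this net, apply Theorem 4.1(b) to $H=\langle\Gamma(e),Y_p\rangle+F_{>p}(z,\cdot)$, with $\lambda$ as in (C1). These finitely many conclusions hold together w.h.p.

Given $g$ and $z$, choose $e$ in the net within $\gamma$ of $e_z+w(z)$. Up to the error (C2), we have $f_0+g=H+\tilde g$ on the shell $z$, where
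$$\tilde g=g+f^{\rm rad}+F_{\le p-1}+\langle\Gamma(e_z-e),Y_p\rangle,\qquad \|\tilde g\|_\lambda^2=O_P(d^p).$$
For $\tilde g$, the correlation in Theorem 4.1(b) equals $\langle w(z)+e_z-e,\,e/|e|\rangle+o_P(1)$. Its absolute value is at most $2\gamma$. Hence, w.h.p.,
$$\bar J(g)\ge\mathcal L_{\rm adv}(f_0+g)/\sqrt d\ge J_p(V^*g)-C\gamma\qquad\text{whenever }(g,g)\le M^2. \tag{C5}$$

**Comparison of the flows.** Put
$$\Delta(\tau)=\tfrac12(g_\tau,g_\tau)-\langle V^*g_\tau,w_\tau\rangle+\tfrac12\|w_\tau\|_{\mathcal W}^2\ \ge\ \tfrac12\|V^*g_\tau-w_\tau\|_{\mathcal W}^2 .$$
The subgradient inequalities for the two flows give, for almost every $\tau$,
$$\begin{aligned}\dot\Delta&=(\dot g,g-V\Pi w)+\langle\dot w,w-V^*g\rangle\\&\le\bar J(g^\circ+V\Pi w)-\bar J(g)+(\dot g,g^\circ)+J_p(V^*g)-J_p(w).\end{aligned}$$
The term $(\dot g,g^\circ)$ integrates to $(g_\tau,g^\circ)=o_P(1)$. By (C4),
$$\Delta(\tau)+\int_0^\tau\big[\bar J(g)-J_p(V^*g)\big]\le C\gamma\qquad(\tau\le T).$$
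By (C5), the integrand is at least $-C\gamma$. Thus $\|V^*g_\tau-w_\tau\|_{\mathcal W}\le C\sqrt\gamma$, and so
$$\bar J(g_\tau)\ge\frac{\mathcal L_{\rm adv}(f_0+g_\tau)}{\sqrt d}\ge J_p(w_\tau)-C\sqrt\gamma,\qquad \int_0^T|\bar J(g)-J_p(w)|\le C\sqrt\gamma .$$
Both energies are nonincreasing. Averaging over $[\tau-a,\tau]$ gives $\bar J(g_\tau)\le J_p(w_{\tau-a})+C\sqrt\gamma/a$. Let $\gamma\to0$ and then $a\to0$. The convergence is locally uniform in $\tau>0$, and $D_p\sim d^p/p!$. ∎

### C.4 Proof of Theorem 5.3

For large $k$, a second moment argument takes the place of Theorem 4.1. We use $U=\mathbb Rx_i$.

**Lemma C.3.** *Let $k\to\infty$ with $k\le d^{3/4}$, and fix $\gamma\in(0,1)$ and $i$. W.h.p., every $g$ with $\|g\|^2\le D_k/d^5$ satisfies*
$$\tfrac12\operatorname{osc}_{B_i}(f_0+g)\ge(1-\gamma)AG_k-o(1).$$

*Proof.* Work on a shell $z$ that maximizes $\Lambda$. Let $\sigma^2=\operatorname{Var}F_{>k}$ and $X=F_{>k}(z,\cdot)/\sigma$. The correlation function $\rho$ of $X$ is a convex combination of the $Q_j$ with $j>k$. Put $b^2=(1-\gamma)D\log k$ and
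$$\mu_\pm(du)=\frac{\mathbf 1\{\pm X(u)>b\}}{\mathbb P(X(u)>b)}\,du,\qquad m_j^\pm=\int Y_j\,(d\mu_\pm-du).$$
We claim that
$$\sup_{j\ge0}\mathbb E|m_j^\pm|^2\le Cb^4/D_k. \tag{C6}$$

Let $R$ be the overlap of two independent uniform points. Plackett's identity [27] says that the derivative of a bivariate normal orthant probability in the correlation is the density at the corner. It gives $\mathbb E|m_j^\pm|^2=\mathbb E[Q_j(R)\Psi(\rho(R))]$, where
$$\Psi(\rho)=\Psi'(0)\int_0^\rho\frac{e^{b^2s/(1+s)}}{\sqrt{1-s^2}}\,ds,\qquad \Psi'(0)=\frac{e^{-b^2}}{2\pi\,\mathbb P(X(u)>b)^2}\le4b^2 .$$
Consequently,
$$|\Psi(\rho)-\Psi'(0)\rho|\le Cb^4\rho^2+Cb^2e^{b^2|\rho|/(1+|\rho|)}\,\mathbf 1\{b^2|\rho|>1\}.$$
By orthogonality, $\mathbb E[Q_j\rho]$ and $\mathbb E\rho^2$ are at most $1/D_k$. It remains to bound the last term.

Put $y=R^2$. If $y\le D^{-1/5}$, then (A1) gives $|\rho|\le(2D^{-1/5})^{k/2}$, and the indicator vanishes for large $d$. For $y>D^{-1/5}$ we show that
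$$\frac{b^2|\rho|}{1+|\rho|}\le\Big(1-\frac\gamma2\Big)\frac D2\log\frac1{1-y}. \tag{C7}$$

- If $1-y\le k^{\gamma/2-1}$, the left side is at most $(1-\gamma)\frac D2\log k$. The right side is at least $(1-\frac\gamma2)^2\frac D2\log k$.
- Otherwise, the base in (A1) is at most $\min(2y,1-\frac12k^{\gamma/2-1})$. Then $|\rho|\le2y\exp(-k^{\gamma/2}/8)$, so the left side is at most $Dy/4$ for large $k$.

This proves (C7). The density of $R$ is at most $C\sqrt D(1-y)^{(D-3)/2}$. The last term therefore has mean at most $\exp(-cD^{4/5})\le1/D_k$, and (C6) follows.

Let $\tilde g=g+f^{\rm rad}+F_{\le k}$ on the shell, and let $\bar g$ be its uniform average. By Cauchy–Schwarz and (C6), the contribution of $g$ to $\int(\tilde g-\bar g)\,d\mu_\pm$ is at most
$$\|g\|\Big(\sum_j\theta_j^D(z,z)|m_j^\pm|^2\Big)^{1/2}=O_P(b^2d^{-5/2})=o_P(1),$$
uniformly in $g$. The field $F_{\le k}$ is independent of $\mu_\pm$, so its contribution has second moment at most $Cb^4/D_k$. The case $j=0$ of (C6) shows that $\mu_\pm$ have mass $1+o_P(1)$.

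Averaging against $\mu_\pm$, we find that $\max\pm(f_0+g-\bar g)\ge b\sigma-o_P(1)$ for both signs. By (A4), $b\sigma\sim\sqrt{1-\gamma}\,AG_k$. ∎

*Proof of Theorem 5.3.* The condition on $G_k$ gives $k=O((d\log d)^{2/3})$. Also $k\log(d/k)\gg\log d$. Put $k_\pm=\lceil(1\pm\gamma)k\rceil$. Then, for every fixed $C$,
$$d^CD_{k_-}\ll t\ll d^{-C}D_{k_+}.$$

*Lower bound.* By (2), w.h.p. $\|g_{t'}\|^2\le D_{k_+}/d^5$ for all $t'\le t$. Apply Lemma C.3 with $k_+$. W.h.p., for all but $o(n)$ indices $i$,
$$\tfrac12\operatorname{osc}_{B_i}f_{t'}\ge(A-C\gamma)G_k\qquad\text{for all }t'\le t. \tag{C8}$$

*Upper bound.* Take $g$ from Lemma C.1(ii), with $k_-$ and $\eta=d^{-2}$. Cover each shell of $Z'$ by $(3\sqrt k)^D$ caps of radius $k^{-1/2}$. By (A3) and Sudakov–Fernique, the maximum of $\pm F_{>k_-}$ on a cap has mean at most $Ck^{-3/4}\sqrt D$. Concentration and (A4) give
$$\mathbb E\max_{z\in Z',\,u}|F_{>k_-}|\le Ck^{-3/4}\sqrt D+(A+o(1))k_-^{-3/4}\sqrt{2\log\big(2|Z'|(3\sqrt k)^D\big)}\le(A+C\gamma)G_k .$$
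Both $\varepsilon_\eta$ and the variance of $f^\circ+g$ tend to zero. Hence $\frac1n\sum_i\sup_{B_i}|f^\circ+g|\le(A+C\gamma)G_k$ w.h.p.

It remains to cancel $f^{\rm rad}$ and fit the labels. With probability at least $1-\gamma$, the function $f^{\rm rad}$ is uniformly within $\gamma$ of some $\psi$ in a fixed finite family of continuous functions. Apply Lemma C.2 to $c_0y_i-\psi$, and put $g'=g+\sum_i\chi_i$. Then $|f^{\rm rad}+\sum_j\chi_j-c_0y_i|\le3\gamma$ on $B_i$. Since $f^\circ+g$ vanishes at the $x_i$,
$$J(g')\le(A+C\gamma)G_k+C\gamma,\qquad \|g'\|^2=O_P(d^CD_{k_-})=o_P(t).$$
Apply (2) and let $\gamma\to0$. The resulting bound on $\mathcal L_{\rm std}+\mathcal L_{\rm adv}$ matches (C8). ∎

### C.5 Proofs of the corollaries

*Proof of Corollary 5.4.* Take $k\sim3c\,(d\log d)^{2/3}$. Then
$$k\log(d/k)\sim c\,d^{2/3}(\log d)^{5/3},\qquad AG_k\to\delta(c):=A\sqrt{2/3}\,(3c)^{-3/4}.$$
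The function $\delta(c)$ is decreasing, and $\delta(c_\delta)=\delta$. Theorem 5.3 bounds $T_\delta$ from above. The estimate (C8) covers all earlier times, so it bounds $T_\delta$ from below.

The average of $\max_{B_i}|f_t-f_t(x_i)|$ tends to $\delta(c)$. By (C8), all but $o(n)$ of the half-oscillations are at least $\delta(c)-o(1)$. So, for all but $o(n)$ indices, $f_t-f_t(x_i)$ has maximum $\delta(c)+o(1)$ and minimum $-\delta(c)+o(1)$ on $B_i$. With the squared loss, $\mathcal L_{\rm std}\to0$ gives $f_t(x_i)=y_i+o(1)$ for all but $o(n)$ indices. For the indices satisfying both, $\min_{B_i}y_if_t=1-\delta(c)+o(1)$. Its limit is negative for $c<c_1$ and positive for $c>c_1$. ∎

*Proof of Corollary 5.5.* On $Z_*$ we have $\frac12\le|x|\le\frac32$ and $\max r=\epsilon$.

In case (a), $\omega=1$ and $S_l=2|x|^2+l\sigma_b^2$. Hence $A^2\asymp\epsilon^3\min(L,\sqrt L/\sigma_b)$.

In case (b), $S_l=\omega^{l-1}S_1\ge\omega^{l-1}\sigma_w^2|x|^2$. Using $(\omega-1)/\omega\le\log\omega$,
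$$A^2\lesssim\epsilon^3L\sigma_w^2\omega^{L-1}=2\epsilon^3L\,\frac{\omega-1}{\omega}\,\omega^L\le2\epsilon^3M\log M .$$
Substitute these bounds into the formula for $c_\delta$. ∎

## D Derivation of Proposition 3.1

In this appendix $d$ is fixed and $N\to\infty$. Let $\vartheta$ be $\sqrt N$ times the displacement of the parameters. Let $\Phi(x,\vartheta)$ be the gradient of the output in $\vartheta$, computed by backpropagation. Its blocks are $N^{-1/2}(\partial f/\partial h^{(l)})(x^{(l-1)})^\top$ and $N^{-1/2}\,\partial f/\partial h^{(l)}$.

For finitely many fixed inputs and $\vartheta=0$, the master theorems of [7] give the following.

- The outputs converge jointly in law to those of $f_0$, and $\langle\Phi(x,0),\Phi(x',0)\rangle\to\Theta(x,x')$.
- The empirical law of the entries of $h^{(l)}$ converges to $\mathcal N(0,S_l(x))$.
- Each backpropagated vector, multiplied by $\sqrt N$, has bounded empirical fourth moment.

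**Uniform linearization.** W.h.p., $P^{\rm in}/\sqrt N$ and all the other matrices have bounded operator norms. Conditionally on the hidden layers, the initial network $f_0^N$ is then a regular Gaussian field. So it is tight in $C(B)$, and we may couple it to converge uniformly to $f_0$.

Replace $(x,0)$ by $(x',\vartheta)$, where $|x-x'|\le\gamma$ and $|\vartheta|\le M$. Each hidden vector changes by at most $C(\gamma+o(1))\sqrt N$. A gate can switch only if its preactivation is smaller than $\sqrt\gamma$ in absolute value or moves by at least $\sqrt\gamma$. Hence only a fraction $O(\sqrt\gamma)$ of the gates switch.

Telescope the backward pass so that each changed factor acts on an unperturbed vector. The fourth moment bound gives $|\Phi(x',\vartheta)-\Phi(x,0)|\le C\gamma^{1/8}$. Taking $x$ in a finite $\gamma$-net of $B$, we conclude that
$$\sup_{x,x'\in B,\ |\vartheta|,|\vartheta'|\le M}\big|\langle\Phi(x,\vartheta),\Phi(x',\vartheta')\rangle-\Theta(x,x')\big|\to0. \tag{D1}$$

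**Comparison with the flow.** Step $j$ of gradient descent is
$$\vartheta\leftarrow\vartheta-\eta_N\int\Phi(x,\vartheta)\,\mu_j(dx).$$
Here $\mu_j$ is a signed measure on the data and their maximizers. It is a subgradient of the convex functional $\mathcal L$ on $C(B)$ at the current network. Its total variation is at most $C(1+\sup_B|f|)$. Grönwall's inequality therefore bounds $|\vartheta|$ and these total variations by $O_P(1)$ up to time $T$.

Define $g_t^N\in\mathcal H$ by $g_0^N=0$ and $\dot g_t^N=-\int\Theta(\cdot,x)\,\mu_{\lfloor t/\eta_N\rfloor}(dx)$. Along each step the network is piecewise polynomial in $\vartheta$, so the chain rule holds almost everywhere. By (D1), the trained network equals $f_0+g_t^N+o_P(1)$, uniformly on $[0,T]\times B$. The subgradient inequality for $\mu_j$ then gives
$$\langle\dot g_t^N,\,g_t^N-g_t\rangle\le J(g_t)-J(g_t^N)+o_P(1).$$
The flow (1) satisfies $\langle\dot g_t,\,g_t-g_t^N\rangle\le J(g_t^N)-J(g_t)$. Adding the two inequalities yields $\frac d{dt}\|g_t^N-g_t\|^2\le o_P(1)$, uniformly in $t\le T$. Convergence in $\mathcal H$ implies uniform convergence on $B$. ∎
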